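\documentclass[a4paper,11pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{parskip}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[utf8]{inputenc}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\hth}{\widehat\theta}
\newcommand{\hZ}{\widehat Z}
\newcommand{\tU}{\widetilde U}
\DeclareMathOperator{\VaR}{VaR}
\DeclareMathOperator{\CVaR}{CVaR}
\DeclareMathOperator{\DCVaR}{DCVaR}
\DeclareMathOperator{\Gap}{Gap}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{asmp}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[theorem]{Remark}

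\title{Continuous Portfolio Optimization under a DCVaR constraint:\\
incomplete markets and the cost of position limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We maximize expected terminal wealth in continuous time when wealth is capped and its Deviation Conditional Value-at-Risk (DCVaR) is bounded. In a complete market without trading restrictions, Lelong, Maume-Deschamps and Thevenot~\cite{LMT} showed that the optimal terminal wealth takes three values. We prove that this structure persists, and that the optimal strategy is unique, in incomplete markets with random coefficients and cone constraints. The risk premium must pass an integral test at maturity, and the test is sharp.

We then bound the positions by a limit of size $L$ in a multidimensional Black--Scholes market. The optimal expected wealth drops by $(C+o(1))L^{-2}$, and we identify the constant $C>0$.
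\end{abstract}

\section*{Introduction}

Insurers and asset managers are often asked to keep a measure of tail risk below a given level. The usual measure is the Conditional Value-at-Risk (CVaR), for which R.T.~Rockafellar and S.~Uryasev gave a general variational formula in 2002~\cite{RU}. Its centered version, the DCVaR, is a deviation measure in the sense of R.T.~Rockafellar, S.~Uryasev and M.~Zabarankin in 2006~\cite{RUZ}.

In a complete market, the resulting portfolio problem reduces to the choice of a terminal payoff. J.~Li and M.~Xu in 2013~\cite{LX} solved the mean-CVaR problem when the state-price density has a continuous law, and found a three-valued payoff when wealth is capped. Related results are due to X.D.~He, H.~Jin and X.Y.~Zhou in 2015~\cite{HJZ} and to J.~Gao, K.~Zhou, D.~Li and X.~Cao in 2017~\cite{GZLC}. J.~Lelong, V.~Maume-Deschamps and W.~Thevenot in 2025~\cite{LMT} treated an explicit DCVaR constraint. Their main result (Theorem~2.3 there, specialized to Black--Scholes markets in Theorem~3.4) gives the three-valued solution for a frozen Value-at-Risk threshold, which is then tuned numerically. They single out the absence of position limits as a serious drawback of the method.

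Less is known when payoffs cannot be freely replicated. C.~Miller and I.~Yang in 2017~\cite{MY} reduced CVaR control to a bilevel problem. A.~Hu, S.M.~Pesenti and X.~Shi in 2026~\cite{HPS} proved existence, strong duality and convergence of an algorithm in incomplete markets with a compact set of positions. Their uniqueness result needs a strictly convex objective, which excludes the mean. In discrete time, the constrained mean-DCVaR problem is solved with neural networks in~\cite{LMT2}. To our knowledge, neither the form of the optimal wealth in a general incomplete market nor the size of the loss caused by position limits has been determined.

This paper improves the main result of~\cite{LMT} on these two points. First, Theorem~\ref{th:main} drops completeness, allows cone constraints such as a ban on short sales, and optimizes the threshold. The optimal strategy is unique and its terminal wealth has at most three values. This does not follow from the Neyman--Pearson approach of H.~F\"ollmer and P.~Leukert in 1999~\cite{FL}. In an incomplete market that approach produces a randomized test, which is undetermined where the dual optimizer has an atom. T.~Leung, Q.~Song and J.~Yang in 2013~\cite{LSY} gave conditions under which randomizing does not improve the value. We show, by perturbing the strategy near maturity, that no optimizer randomizes when the risk premium passes an integral test.

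Second, Theorem~\ref{th:limits} gives the exact leading term of the loss caused by a large position limit in a Black--Scholes market. The loss decays like the inverse square of the limit, and each jump of the three-valued payoff contributes in proportion to the cube of its height. Box limits, long-only limits, gross exposure limits and volatility limits are all covered.

Section~\ref{sec:settings} describes the market and the problem, and Section~\ref{sec:resolution} solves it without completeness. Section~\ref{sec:BS} treats position limits. Section~\ref{sec:examples} contains examples, one of which shows that the integral test is sharp. The longer proofs are in the Appendix.

\section{Problem settings}\label{sec:settings}

Let $(\Omega,\cF,\P,\F=\{\cF_t\}_{0\le t\le T})$ satisfy the usual conditions, with $\cF_0$ trivial, and let $W$ be an $m$-dimensional $\F$-Brownian motion. The filtration may be larger than that of $W$. We write $\E_t$ for the conditional expectation given $\cF_t$. The interest rate $r$ is deterministic and bounded (see Remark~\ref{rem:rate}). There are $n\le m$ risky assets,
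\[
dS^i_t=S^i_t\Big(\mu^i_t\,dt+\sum_{j=1}^m\sigma^{ij}_t\,dW^j_t\Big),
\]
with predictable coefficients and $\sigma_t\sigma_t^\top$ invertible. With $b_t=(\mu^i_t-r_t)_{i\le n}$, the risk premium is $\theta_t=\sigma_t^\top(\sigma_t\sigma_t^\top)^{-1}b_t$.

All sums of money are compounded to time $T$. The vector $\pi_t$ of amounts held in the risky assets must lie in a closed convex cone $\cC\subset\R^n$. We take $p_t=\sigma_t^\top\pi_t$ as the control, so that the wealth satisfies
\begin{equation}\label{eq:wealth}
dX_t=p_t\cdot(\theta_t\,dt+dW_t),\qquad X_0=x,\qquad p_t\in\Gamma_t:=\sigma_t^\top\cC .
\end{equation}
Let $\hth_t$ be the projection of $\theta_t$ on the closed convex cone $\Gamma_t$. Then
\begin{equation}\label{eq:proj}
\hth_t\cdot\theta_t=|\hth_t|^2,\qquad p\cdot\theta_t\le p\cdot\hth_t\quad\text{for all }p\in\Gamma_t .
\end{equation}
The usable risk premium that remains after time $t$ is measured by
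\[
\bar\theta_t=\Big(\frac1{T-t}\int_t^T|\hth_s|^2\,ds\Big)^{1/2}.
\]

\begin{asmp}\label{as:main}
(a) The variable $\Theta=\sup_{t<T}(T-t)^{-1}\int_t^T|\theta_s|^2ds$ is integrable, and $Z_t=\exp\big(-\int_0^t\theta_s\cdot dW_s-\frac12\int_0^t|\theta_s|^2ds\big)$ is a martingale.

(b) There is a Borel function $g:[0,T)\to[0,1]$ with
\begin{equation}\label{eq:test}
\int_0^T\frac{g(t)}{T-t}\,dt=+\infty
\end{equation}
such that, almost surely, $\bar\theta_t\ge g(t)/N$ for some random integer $N$ and all $t$ close enough to $T$.
\end{asmp}

For instance, the assumption holds with $g=1$ when $\theta$ is bounded and $\liminf_{t\uparrow T}|\hth_t|>0$ a.s. No Markov property and no regularity of the coefficients is required. The assumption is in force in Sections~\ref{sec:resolution} and~\ref{sec:BS}.

Fix a cap $B$ and $x\in(0,B)$. The set $\cA$ of admissible strategies consists of the predictable $p$ with $p_t\in\Gamma_t$, $\int_0^T|p_t|^2dt<\infty$ a.s., and $0\le X_t\le B$ for all $t$. Strategies that agree $dt\otimes d\P$-a.e.\ are identified. Under $d\Q=Z_T\,d\P$, an admissible wealth is a bounded martingale. In particular $X_T$ determines $X$ and $p$, and $X$ is absorbed at $0$ and at $B$.

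Fix $\kappa\in(0,1)$. For a payoff $M$ with values in $[0,B]$, let $\DCVaR_\kappa(-M)=\E[M]+\CVaR_\kappa(-M)$ and
\begin{equation}\label{eq:D}
D(a,M)=\E\Big[M-a+\frac{(a-M)^+}{1-\kappa}\Big]=\E\Big[(M-a)^++\frac{\kappa}{1-\kappa}(a-M)^+\Big].
\end{equation}
By~\cite{RU}, $\DCVaR_\kappa(-M)=\min_{a\in[0,B]}D(a,M)$, and $a=-\VaR_\kappa(-M)$ is a minimizer. The threshold $a$ is written $-\alpha$ in~\cite{LMT}. For $K\ge0$, the problem is
\begin{equation}\label{pb}
J(K)=\max\big\{\E[X_T]\ :\ p\in\cA,\ \DCVaR_\kappa(-X_T)\le K\big\}.\tag{$P_{DCVaR}$}
\end{equation}
Equivalently, one maximizes over the pairs $(a,p)\in[0,B]\times\cA$ with $D(a,X_T)\le K$. By Lemma~\ref{lem:apriori}, $\cA$ is convex and weakly compact in the Hilbert space $\mathbb H^2$ of square-integrable predictable processes, and $p\mapsto X_T\in L^1$ is affine and continuous. Since $D$ is convex and continuous, this maximum and the similar ones below are attained.

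\begin{rem}[Random interest rate]\label{rem:rate}
In~\cite{LMT} the market is complete and unconstrained, $\theta$ is bounded, and $r$ is bounded but random. This case reduces to ours by taking as num\'eraire the zero-coupon bond $P$, with $dP_t/P_t=(r_t+\varsigma_t\cdot\theta_t)dt+\varsigma_t\cdot dW_t$. Wealth divided by $P$ satisfies~\eqref{eq:wealth} with $\theta-\varsigma$ in place of $\theta$, and $Z$ becomes the density process of the forward measure. Since $P$ is bounded away from zero and $|P_t-1|\le C(T-t)$, It\^o's formula for $(P-1)^2$ gives $\E\int_t^T|\varsigma_s|^2ds\le C'(T-t)^2$. Summing over dyadic values of $T-t$ shows that $\sup_t(T-t)^{-3/2}\int_t^T|\varsigma_s|^2ds$ is integrable. Hence (a) holds, and $\bar\theta_t$ changes by $O((T-t)^{1/4})$. So (b) passes from $\theta$ to $\theta-\varsigma$, once $g$ is set to zero where $g(t)\le(T-t)^{1/8}$.
\end{rem}

\section{Resolution}\label{sec:resolution}

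Attainable payoffs are no longer described by one budget equation, so the Lagrangian cannot be maximized state by state. We work with the strategies themselves.

\subsection{Structure of the optimal terminal wealth}

\begin{proposition}\label{prop:bang}
Let $U:[0,B]\to\R$ be continuous and concave, and affine with slope $c>0$ on an open interval $I\subset(0,B)$. If $p$ maximizes $\E[U(X_T)]$ over $\cA$, then $\P(X_T\in I)=0$.
\end{proposition}

This is proved in Appendix~\ref{app:bang}, and it is the only place where Assumption~\ref{as:main}(b) is used. While the wealth is inside $I$, a bet of fixed size placed at time $t$ earns at least a multiple of $g(t)\sqrt{T-t}$. On the other hand, the optimal strategy could be doubled until the wealth has moved by a fixed amount, so at least half of its gain must be earned after that moment. These two facts contradict~\eqref{eq:test}.

\subsection{Lagrange relaxation}

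For a multiplier $\lambda\ge0$ we have $\E[M]-\lambda D(a,M)=\E[U_{\lambda,a}(M)]$, where
\begin{equation}\label{eq:U}
U_{\lambda,a}(z)=a-c_1(a-z)^++c_2(z-a)^+,\qquad c_1=1+\frac{\lambda\kappa}{1-\kappa},\quad c_2=1-\lambda .
\end{equation}
This function is jointly concave in $(a,z)$.

\begin{proposition}\label{prop:lagrange}
Let $\lambda\ge0$.
\begin{itemize}
\item[(i)] Fix $a\in[0,B]$, with $a\ge x$ if $\lambda\ge1$. Exactly one $p\in\cA$ maximizes $\E[U_{\lambda,a}(X_T)]$. Its terminal wealth lies in $\{0,a,B\}$. It lies in $\{0,B\}$ if $\lambda=0$, and in $\{0,a\}$ if $\lambda\ge1$.
\item[(ii)] All pairs $(a,p)\in[0,B]\times\cA$ that maximize $\E[U_{\lambda,a}(X_T)]$ have the same strategy, whose wealth we denote by $X^\lambda$. If $\lambda\ge1$, they satisfy $a\ge x$.
\end{itemize}
\end{proposition}

\begin{proof}
For $\lambda<1$ both slopes are positive, and Proposition~\ref{prop:bang} gives the values listed in (i). Let $\lambda\ge1$. Then $U_{\lambda,a}\le U_{\lambda,a}(a)=a$, while the pair $(x,0)$ has value $x$. So a maximizing pair has $a\ge x$. Now let $a\ge x$, let $p$ be optimal, and let $\tau$ be the first time $X$ reaches $a$, or $T$ if it does not. We have $U_{\lambda,a}(X_\tau)\ge U_{\lambda,a}(X_T)$, and equality holds a.s.\ by optimality. As $c_1>0$, this forces $X_T\ge X_\tau$. Both have $\Q$-mean $x$, so $X_T=X_\tau\le a$. Proposition~\ref{prop:bang} on $(0,a)$ gives $X_T\in\{0,a\}$.

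For uniqueness, take two maximizers $(a,p)$ and $(a',p')$, with $a=a'$ in case (i). Their convex combinations are maximizers too. Hence, almost surely,
\[
sX_T+(1-s)X'_T\in\{0,\ sa+(1-s)a',\ B\}\quad\text{for all rational }s\in(0,1).
\]
One of the three alternatives holds for two distinct values of $s$, so $(X_T,X_T')$ is $(0,0)$, $(a,a')$ or $(B,B)$. Thus $X_T-X'_T$ is a.s.\ nonnegative or a.s.\ nonpositive. Its $\Q$-mean is zero, so $X_T=X'_T$ and $p=p'$.
\end{proof}

\subsection{Optimal threshold and uniqueness}

For $z\in(0,1]$, let $\Psi(z)$ be the largest expected terminal wealth with initial capital $z$ and cap $1$. The function $\Psi$ is concave, $\Psi(1)=1$, and $\Psi(z)<1$ for $z<1$. By Proposition~\ref{prop:lagrange} with $\lambda=0$, it is attained by a unique payoff, which is an indicator. So $\Psi(z)$ is the best probability of reaching $1$ from $z$. It takes the place of the function $H_0\circ H_1^{-1}$ of~\cite{LMT}.

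We first extend the setting of \cite[Theorem~2.3]{LMT}, in which the threshold is frozen. Let
\[
\underline K(a)=\begin{cases}\frac{\kappa}{1-\kappa}\,a\big(1-\Psi(x/a)\big)&\text{if }a\ge x,\\[2pt]
(B-a)\Psi\big(\frac{x-a}{B-a}\big)&\text{if }a<x.\end{cases}
\]

\begin{proposition}\label{prop:frozen}
Let $a\in(0,B)$ and $K\ge\underline K(a)$. Exactly one $p\in\cA$ maximizes $\E[X_T]$ subject to $D(a,X_T)\le K$, and its terminal wealth lies in $\{0,a,B\}$.
\end{proposition}

For the full problem, two risk levels matter:
\[
K_{\max}=B\min\Big\{\Psi(x/B),\ \frac{\kappa}{1-\kappa}\big(1-\Psi(x/B)\big)\Big\},\qquad K_\star=\DCVaR_\kappa(-X^1_T).
\]
Here $X^1$, which corresponds to $\lambda=1$, is the wealth of the portfolio with the smallest CVaR.

\begin{theorem}\label{th:main}
Under Assumption~\ref{as:main}, \eqref{pb} has exactly one optimal strategy for every $K\ge0$. Its terminal wealth $M^*$ is as follows.
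\begin{itemize}
\item[(i)] If $0<K<K_{\max}$, then $\DCVaR_\kappa(-M^*)=K$. The optimal threshold $a^*$ is unique, lies in $(0,B)$ and equals $-\VaR_\kappa(-M^*)$. There are disjoint events $C_1,C_2$ with $\P(C_2)>0$ and
\[
M^*=B\1_{C_1}+a^*\1_{C_2}.
\]
\item[(ii)] If in addition $K\le K_\star$, then $\P(C_1)=0$, $J(K)=a^*-\frac{1-\kappa}{\kappa}K$, and $a^*$ is the only solution in $[x,B]$ of
\[
a\big(1-\Psi(x/a)\big)=\tfrac{1-\kappa}{\kappa}K .
\]
\item[(iii)] If $K=0$, then $M^*=x$ and only the risk-free asset is held.
\item[(iv)] If $K\ge K_{\max}$, then $M^*=B\1_{C_1}$ with $\P(C_1)=\Psi(x/B)$.
\end{itemize}
The efficient frontier $J$ is strictly increasing and strictly concave on $[0,K_{\max}]$.
\end{theorem}

Both results are proved in Appendix~\ref{app:main}. A supergradient of the value function serves as multiplier, and Proposition~\ref{prop:lagrange} then gives the form of the solution and its uniqueness.

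\section{Market setting with a Black--Scholes model and position limits}\label{sec:BS}

\begin{asmp}\label{as:BS}
We have $m=n$, $\F$ is generated by $W$, the coefficients are constant, and $\vartheta:=|\hth|>0$. The closed cone $\cC$ equals $\bigcup_{L>0}L\Pi$ for a compact convex set $\Pi\ni0$.
\end{asmp}

Typical sets $\Pi$ are $[-1,1]^n$, $[0,1]^n$, $\{\sum_i|\pi^i|\le1\}$ and $\{|\sigma^\top\pi|\le1\}$. Let $J_L(K)$ be the value of~\eqref{pb} under the additional position limit
\[
\pi_t\in L\Pi,\qquad\text{that is,}\qquad p_t\in LG\quad\text{with }G=\sigma^\top\Pi .
\]

\subsection{The solution without limit}

We first record the solution for $L=\infty$. Its form is essentially known: it combines the equations of~\cite{LX,LMT} with the replacement of $\theta$ by $\hth$, as in J.~Cvitani\'c and I.~Karatzas in 1992~\cite{CK}. We give a proof because we need the identity~\eqref{eq:dual} and the differentiability of $J$.

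Let $\hZ_t=\exp(-\hth\cdot W_t-\vartheta^2t/2)$ and $\nu=\vartheta\sqrt T$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. For $\lambda,\eta>0$ put
\[
k_j=\frac{\ln(c_j/\eta)}{\nu}+\frac\nu2\quad(j=1,2),\qquad\text{with }k_2=-\infty\text{ if }c_2\le0,
\]
\begin{equation}\label{eq:conj}
\tU_{\lambda,a}(y)=\max_{0\le z\le B}\{U_{\lambda,a}(z)-yz\}=(1-c_1)a+a(c_1-y)^++(B-a)(c_2-y)^+ .
\end{equation}
Two consequences of~\eqref{eq:proj} are used repeatedly.
\begin{itemize}
\item[(S)] For every admissible wealth $X$, the product $\hZ X$ is a supermartingale.
\item[(R)] If $F:\R\to[0,B]$ is nondecreasing, then $M=F(\hth\cdot W_t)$ is replicated on $[0,t]$ from the capital $\E[\hZ_tM]$ by an admissible strategy $p_s=\delta_s\hth$, with $0\le\delta_s\le\operatorname{Lip}(F)$.
\end{itemize}
For (R), note that $\E_s[\hZ_tM]/\hZ_s$ is a Gaussian convolution of $F$ evaluated at $\hth\cdot W_s$, and take for $\delta_s$ the derivative of that convolution.

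\begin{proposition}\label{prop:BS}
Under Assumption~\ref{as:BS}, let $0<K<K_{\max}$. The system
\begin{align}
a\Phi(k_1-\nu)+(B-a)\Phi(k_2-\nu)&=x,\label{eq:s1}\\
\tfrac{\kappa}{1-\kappa}\,a\Phi(-k_1)+(B-a)\Phi(k_2)&=K,\label{eq:s2}\\
\E[(c_1-\eta\hZ_T)^+]-\E[(c_2-\eta\hZ_T)^+]&=c_1-1\label{eq:s3}
\end{align}
has exactly one solution $(\lambda,\eta,a)\in(0,\infty)^2\times(0,B)$. It satisfies $a=a^*$ and $M^*=M_{a^*}$, where
\[
M_a=a\1_{\{\eta\hZ_T<c_1\}}+(B-a)\1_{\{\eta\hZ_T<c_2\}} .
\]
As a function of $(x,K)$, $J$ is differentiable at this point with gradient $(\eta,\lambda)$, and
\begin{equation}\label{eq:dual}
J(K)=\eta x+\lambda K+\E[\tU_{\lambda,a}(\eta\hZ_T)]\qquad\text{for every }a\in[0,B].
\end{equation}
\end{proposition}

\begin{proof}
The value is concave in $(x,K)\in[0,B]\times[0,\infty)$. Let $(\eta,\lambda)$ be a supergradient at the given point. Then $\lambda>0$ by Theorem~\ref{th:main}. For every $a$, every $X_0\in[0,B]$ and every strategy admissible from $X_0$,
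\begin{equation}\label{eq:super}
\E[U_{\lambda,a}(X_T)]-\eta X_0\le J(K)-\lambda K-\eta x,
\end{equation}
with equality at the optimum. Taking $X\equiv a=B$ shows that $\eta>0$. By (S) and (R), the supremum of the left side for fixed $a$ is $\E[\tU_{\lambda,a}(\eta\hZ_T)]$. It is attained only if $X_T=M_a$ and $X_0=\E[\hZ_TM_a]$. Hence $M^*=M_{a^*}$, and \eqref{eq:s1}--\eqref{eq:s2} hold. By~\eqref{eq:conj} the supremum is affine in $a$. It is maximal at the interior point $a^*$, so it is constant. This gives~\eqref{eq:s3} and~\eqref{eq:dual}.

Conversely, let $(\lambda,\eta,a)$ solve the system. Then $M_a$ is feasible. By (S) and~\eqref{eq:s3}, every feasible pair $(a',p)$ satisfies
\[
\E[X_T]\le\eta x+\lambda K+\E[\tU_{\lambda,a'}(\eta\hZ_T)]=\eta x+\lambda K+\E[\tU_{\lambda,a}(\eta\hZ_T)]=\E[M_a].
\]
So $M_a=M^*$. The law of $M^*$ therefore determines $a$, $c_1/\eta$ and $c_2^+/\eta$. Dividing~\eqref{eq:s3} by $\eta$ determines $\eta$, and then $c_1$ determines $\lambda$. The solution is thus unique, and so is the supergradient.
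\end{proof}

\subsection{Asymptotic behavior when $L$ is large}

Replicating the jumps of $M^*$ requires unbounded positions. For a jump of height $\Delta$, the limit matters only during a final period of order $\Delta^2/L^2$. Rescaling this period gives a control problem that involves none of $x,K,\kappa,B,T$. A rescaled local problem plays a similar role for small transaction costs in the work of H.M.~Soner and N.~Touzi in 2013~\cite{ST}.

Let $\overline W$ be an $n$-dimensional Brownian motion. For $s>0$ and $\xi\in[0,1]$, define
\begin{equation}\label{eq:cell}
u(s,\xi)=\max\Big\{\E\int_0^s\theta\cdot q_t\,dt\ :\ q_t\in G,\quad \xi_t:=\xi+\int_0^tq\cdot d\overline W\in[0,1]\ \text{ for }t\le s\Big\},
\end{equation}
where $q$ is predictable for the filtration of $\overline W$. The function $u(s,\cdot)$ is concave. Put
\[
c(s)=\vartheta^2s-\int_0^1\big(\partial_\xi u(s,\xi)\big)^2d\xi,\qquad \gamma=\max\{k:k\hth\in G\}>0,\qquad s_0=(\gamma\vartheta)^{-2}.
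\]

\begin{theorem}\label{th:limits}
Under Assumption~\ref{as:BS}, the function $c$ is constant on $(s_0,\infty)$, and its value $c_\Pi$ there is positive. For $0<K<K_{\max}$, with $(\lambda,\eta,a^*)$ given by Proposition~\ref{prop:BS},
\begin{equation}\label{eq:limit}
\lim_{L\to\infty}L^2\big(J(K)-J_L(K)\big)=\frac{c_\Pi}{2\nu}\Big[\Big(1+\frac{\lambda\kappa}{1-\kappa}\Big)(a^*)^3\varphi(k_1)+(1-\lambda)^+(B-a^*)^3\varphi(k_2)\Big].
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:limits}. We enclose $J-J_L$ between two Lagrangian losses, in which the budget and risk constraints no longer appear. These losses concentrate on the paths for which $\eta\hZ$ is within $O(1/L)$ of $c_1$ or $c_2$ shortly before maturity. On these paths they are computed from~\eqref{eq:cell}.

\section{Examples}\label{sec:examples}

\subsection{A limit on the volatility of wealth}

\begin{proposition}
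If $\Pi=\{\pi\in\cC:|\sigma^\top\pi|\le1\}$, then $c_\Pi=c_*\vartheta^2$, where $c_*$ is a universal constant with $\frac1{16\pi^2}\le c_*\le\frac1{12}$.
\end{proposition}

\begin{proof}
Let $u_0$ be the function~\eqref{eq:cell} for $n=1$, $\theta=1$ and $G=[0,1]$. Controls parallel to $\hth$ show that $u\ge\vartheta u_0$. Conversely, for any control $q$ we can write $d\xi_t=|q_t|\,d\beta_t$ with $\beta$ a scalar Brownian motion, and $\theta\cdot q_t\le\vartheta|q_t|$. Conditioning on the filtration of $\beta$ gives a control for $u_0$ with gain $\E\int_0^s|q_t|dt$. So $u=\vartheta u_0$, and we may assume $u=u_0$.

We use the functions $v$ and $\ell$ of~\eqref{eq:vl}. Since $u_0\le s$, we have $\ell(s,y)\ge\sqrt{s/(2\pi)}-|y|/2-s$. Inequality~\eqref{eq:compare} with $s=1/(8\pi)$ and $R=1/(4\pi)$ gives the lower bound. For the upper bound, let $\psi(z)=\min\{1,(z+\frac12)^+\}$. The martingale $\E_t[\psi(y+\overline W_s)]$ is allowed in~\eqref{eq:cell}, so $v(s,y)\ge\E[(y+\overline W_s)\psi(y+\overline W_s)]$. By~\eqref{eq:int}, $c_*\le2\int_\R(z^+-z\psi(z))dz=\frac1{12}$.
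\end{proof}

\subsection{The role of the integral test}

In a complete unconstrained market, the three-valued structure only requires $Z_T$ to have a continuous law~\cite{LX}. In our setting this is not enough.

Take $T=2$, $B=K=1$ and one asset with $\sigma=1$ that cannot be sold short. The risk constraint is then always satisfied. Let $\theta=1$ on $[0,1]$, and let $\theta$ be an independent fair sign on $(1,2]$, revealed at time $1$. Then $Z_T$ is lognormal. If the sign is negative, every optimal strategy stops trading. If it is positive, the Neyman--Pearson lemma gives the continuation value $\Phi(\Phi^{-1}(X_1)+1)$. So $X_1$ maximizes $\E[F(X_1)]$ for the strictly concave function $F(z)=\frac12z+\frac12\Phi(\Phi^{-1}(z)+1)$. The solution is given by $F'(X_1)=\max\{\eta Z_1,\frac12\}$ for some $\eta>0$, and it is attainable because it is nondecreasing in $W_1$. The law of the optimal terminal wealth therefore has a continuous part.

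The next result shows that~\eqref{eq:test} is the exact borderline.

\begin{proposition}\label{prop:sharp}
Let $T=1$ and let $g:[0,1)\to(0,1]$ be nonincreasing with $\int_0^1g(t)(1-t)^{-1}dt<\infty$. There is a complete unconstrained one-asset market with $0\le\theta\le1$ and $\bar\theta_t\ge g(t)/3$ for all $t$, and a capital $x\in(0,B)$, with the following property. For $K\ge B$, \eqref{pb} has infinitely many solutions, and the terminal law of one of them has a continuous part.
\end{proposition}

\begin{proof}
Work in the filtration of a scalar Brownian motion, with $r=0$ and $\sigma=1$. Let $t_k=1-2^{-k}$ and $g_k=g(t_{k-1})$, so that $\sum_{k\ge1}g_k<\infty$. Put $\theta=0$ on $[0,t_1]$. For $k\ge1$, split $(t_k,t_{k+1}]$ into two halves of length $h_k=2^{-k-2}$. On the first half let $\theta=g_k$. On the second half let $\theta=1$ until $Y=-\ln Z$ equals $0$, and $\theta=0$ from then on. For $t\in[t_{k-1},t_k)$ we get $\bar\theta_t^2\ge2^{k-1}g_k^2h_k\ge g(t)^2/8$.

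A Brownian motion with drift $\frac12$ started at $y$ avoids $0$ during a time $h\le1$ with probability at most
\[
\Phi\Big(\frac{|y|+h/2}{\sqrt h}\Big)-e^{-|y|}\Phi\Big(\frac{-|y|+h/2}{\sqrt h}\Big)\le\frac{2|y|}{\sqrt h}.
\]
On $\{Y_{t_k}=0\}$ we have $\E_{t_k}|Y_{t_k+h_k}|\le\frac32g_k\sqrt{h_k}$. On this event, the conditional probability that $Y_{t_{k+1}}\ne0$ is thus a number $f_k<1$ with $f_k\le3g_k$. Hence $\P(Z_1=1)\ge\prod_k(1-f_k)>0$.

Consider the payoffs $M=B\1_{\{Z_1<1\}}+B\chi\1_{\{Z_1=1\}}$ with $0\le\chi\le1$ and $\E[\chi\mid Z_1=1]=\frac12$. They are replicable from one and the same capital $x\in(0,B)$, and their DCVaR is at most $B$. They maximize $\E[(1-Z_1)M]$, so all of them are optimal. Since the probability space is atomless, $\chi$ can be taken uniform given $Z_1=1$.
\end{proof}

\section{Summary and limitations}

The three-valued solution of~\cite{LMT} does not depend on completeness or on short sales. It holds as long as enough usable risk premium remains near maturity. In a Black--Scholes market, bounding the positions by $L$ costs an amount of order $L^{-2}$, given by~\eqref{eq:limit}.

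In a general incomplete market, we have no closed form for $\Psi$ or for the events $C_1,C_2$, and we do not claim that the multiplier is unique. Theorem~\ref{th:limits} is asymptotic. It assumes constant coefficients and limits on amounts rather than on proportions of wealth. The constant $c_\Pi$ is defined through~\eqref{eq:cell}, and we do not know it in closed form.

\appendix

\section{Proof of Proposition~\ref{prop:bang}}\label{app:bang}

This appendix compares the optimal strategy with two modifications of it near maturity.

\begin{proof}
Suppose that $\P(X_T\in I)>0$. By continuity of $X$ and Assumption~\ref{as:main}(b), there are constants $z$, $\delta>0$, $N\ge1$ and $t_0<T$, with $[z-3\delta,z+3\delta]\subset I$ and $T-t_0\le1$, such that
\[
A=\big\{|X_t-z|<\delta\ \text{ and }\ \bar\theta_t\ge g(t)/N\ \text{ for all }t\in[t_0,T)\big\}
\]
has positive probability. Let $\rho=\inf\{t\ge t_0:|X_t-z|\ge\delta\}\wedge T$. Fix $t\in[t_0,T)$, so that $A\subset\{\rho>t\}\in\cF_t$, and put
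\[
w(t)=\E\big[(U(X_T)-U(X_t))\1_{\{\rho>t\}}\big],\qquad R(t)=\E\big[(U(X_T)-U(X_\rho))\1_{\{\rho>t\}}\big].
\]
Suppose the strategy is changed after $t$ on $\{\rho>t\}$ in such a way that the new wealth $X'$ stays in $I$ there. Optimality then gives
\begin{equation}\label{eq:opt}
w(t)\ge c\,\E\big[(X'_T-X_t)\1_{\{\rho>t\}}\big].
\end{equation}

\emph{Step 1: a bet.} Let $\varepsilon=g(t)\sqrt{T-t}/N\le1$. We claim that
\begin{equation}\label{eq:bet}
w(t)\ge c\,\delta\,\varepsilon\,\P(A)/4 .
\end{equation}
If $\varepsilon=0$, stop trading at $t$ in~\eqref{eq:opt}. Otherwise let $H_s=\int_t^s\hth_u\cdot(\theta_u\,du+dW_u)$, and let $\tau$ be the first time $|H|=\varepsilon$, or $T$ if there is none. By~\eqref{eq:proj}, the drift of $H$ equals its quadratic variation $\langle H\rangle$, which is integrable. Hence
\[
\E_t[H_\tau]=\E_t[\langle H\rangle_\tau],\qquad \E_t[H_\tau^2]\le(1+2\varepsilon)\E_t[\langle H\rangle_\tau]\le3\,\E_t[H_\tau].
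\]
On $A$ we have $\langle H\rangle_T\ge\varepsilon^2$, and so $H_\tau^2+\langle H\rangle_\tau\ge\varepsilon^2$. Therefore $4\E[H_\tau\1_{\{\rho>t\}}]\ge\varepsilon^2\P(A)$. Hold $(\delta/\varepsilon)\hth$ on $(t,\tau]$ and nothing afterwards. The wealth stays within $2\delta$ of $z$, and~\eqref{eq:opt} gives~\eqref{eq:bet}.

\emph{Step 2: doubling.} Hold $2p$ on $(t,\rho]$ and nothing afterwards. The wealth stays within $3\delta$ of $z$. Since $X_t,X_\rho\in I$ on $\{\rho>t\}$, \eqref{eq:opt} gives
\[
w(t)\ge2c\,\E\big[(X_\rho-X_t)\1_{\{\rho>t\}}\big]=2\big(w(t)-R(t)\big).
\]
Thus $w(t)\le2R(t)$.

\emph{Step 3: integration in $t$.} By concavity of $U$ and Lemma~\ref{lem:apriori},
\[
R(t)\le c\,\E\big[(X_T-X_\rho)\1_{\{\rho>t\}}\big]\le2cB\,\E\Big[\sqrt{(T-\rho)\,\E_\rho[\Theta]}\ \1_{\{t<\rho<T\}}\Big].
\]
Together with Steps 1 and 2, this gives
\[
\frac{g(t)}{T-t}\le\frac{16BN}{\delta\,\P(A)}\ \E\Big[\sqrt{\E_\rho[\Theta]}\ \frac{\sqrt{T-\rho}}{(T-t)^{3/2}}\,\1_{\{t<\rho<T\}}\Big].
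\]
We have $\int_{t_0}^\rho(T-t)^{-3/2}dt\le2(T-\rho)^{-1/2}$. So the integral of the expectation over $[t_0,T)$ is at most $2\sqrt{\E[\Theta]}<\infty$. This contradicts~\eqref{eq:test}.
\end{proof}

\section{Proof of Theorem~\ref{th:main} and Proposition~\ref{prop:frozen}}\label{app:main}

This appendix passes from the Lagrange relaxation to the constrained problems.

\begin{proof}[Proof of Theorem~\ref{th:main}]
If $K=0$, then~\eqref{eq:D} forces $X_T$ to be constant, hence equal to $x$. This is (iii).

If $\P(A)=q$, then $D(a,B\1_A)$ is affine in $a\in[0,B]$, so
\begin{equation}\label{eq:digital}
\DCVaR_\kappa(-B\1_A)=B\min\{q,\ \kappa(1-q)/(1-\kappa)\}.
\end{equation}
Thus the unique maximizer $X^0_T$ of the mean has DCVaR equal to $K_{\max}$. This proves (iv).

Let $0<K<K_{\max}$. The function $J$ is concave and nondecreasing, so it has a supergradient $\lambda\ge0$ at $K$. For every pair $(a,p)$,
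\[
\E[X_T]\le J\big(D(a,X_T)\big)\le J(K)+\lambda\big(D(a,X_T)-K\big).
\]
It follows that every optimal pair maximizes $\E[U_{\lambda,a}(X_T)]$ and satisfies $\lambda(D(a,X_T)-K)=0$. By Proposition~\ref{prop:lagrange}, the optimal wealth is $X^\lambda$, so it is unique. Moreover $\lambda>0$, because $X^0$ is not feasible. Hence $\DCVaR_\kappa(-M^*)=K$, the optimal thresholds are the minimizers of $D(\cdot,M^*)$, and $M^*\in\{0,a,B\}$ for each of them.

Since $J(0)>0$ and $J(K_{\max})=B\Psi(x/B)\ge K_{\max}$, concavity gives $J(K)>K$. Suppose that $M^*=B\1_A$, with $q=\P(A)\le\Psi(x/B)$. Then $Bq>K$, and~\eqref{eq:digital} gives $K=B\kappa(1-q)/(1-\kappa)\ge K_{\max}$, a contradiction. So $M^*$ takes a value in $(0,B)$ with positive probability, and every optimal threshold equals this value. As $-\VaR_\kappa(-M^*)$ is one of them, (i) is proved.

If $J$ were affine on a subinterval of $(0,K_{\max})$, one $\lambda$ would serve for two values of $K$, and the DCVaR of $X^\lambda_T$ would equal both. So $J$ is strictly concave on $[0,K_{\max}]$, and therefore strictly increasing there.

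For (ii), note that $X^1$ maximizes $\E[X_T]-\DCVaR_\kappa(-X_T)$. So the concave function $J(K)-K$ is maximal at $K_\star$, and for $K\le K_\star$ we can choose $\lambda\ge1$. By Proposition~\ref{prop:lagrange}, $a^*\ge x$ and $M^*=a^*\1_{C_2}$. Since $U_{\lambda,a^*}$ is affine and increasing on $[0,a^*]$, we have $\P(C_2)=\Psi(x/a^*)$. The equation for $a^*$ and the formula for $J$ now follow from $D(a^*,M^*)=K$. Finally, $a\mapsto a(1-\Psi(x/a))$ is convex, vanishes at $x$ and is positive beyond $x$. It is therefore strictly increasing on $[x,B]$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:frozen}]
Let $\mathcal M$ be the set of attainable payoffs that maximize $\E[M]-D(a,M)=\E[U_{1,a}(M)]$. If $a\ge x$, Proposition~\ref{prop:lagrange}(i) shows that $\mathcal M$ has the single element $M_0=a\1_A$, with $\P(A)=\Psi(x/a)$. If $a<x$, then $\mathcal M$ consists of the attainable $M\ge a$, for which $D(a,M)=\E[M]-a$. Exactly one of them has the largest mean, namely $M_0=a+(B-a)\1_A$ with $\P(A)=\Psi(\frac{x-a}{B-a})$. In both cases $D(a,M_0)=\underline K(a)$, and $D(a,M)<\underline K(a)$ for every other $M\in\mathcal M$. Hence $M_0$ is the only solution when $K=\underline K(a)$.

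Let $K>\underline K(a)$, and let $\lambda\ge0$ be a supergradient at $K$ of the value of the frozen problem. As above, every solution $M$ maximizes $\E[U_{\lambda,a}(M)]$, and $D(a,M)=K$ if $\lambda>0$. If $\lambda\ge1$, then $\E[M_0]\le\E[M]-(K-\underline K(a))$. This would put $M$ in $\mathcal M$ with $D(a,M)>\underline K(a)$, which is impossible. So $\lambda<1$, and Proposition~\ref{prop:lagrange}(i) applies.
\end{proof}

\section{Proof of Theorem~\ref{th:limits}}\label{app:limits}

This appendix estimates, from both sides, the Lagrangian loss
\[
\Gap_L(\lambda,\eta,a)=\E[\tU_{\lambda,a}(\eta\hZ_T)]-\sup\big\{\E[U_{\lambda,a}(X_T)]-\eta X_0\big\}.
\]
The supremum is over all $X_0\in[0,B]$ and all strategies admissible from $X_0$ with $p_t\in LG$.

The function $U=U_{\lambda,a}$ has slope $c_j$ on the \emph{layer} $[e_j,e_j+\Delta_j]$, where $(e_1,\Delta_1)=(0,a)$ and $(e_2,\Delta_2)=(a,B-a)$. Put $\omega_j=c_j^+\Delta_j^3\varphi(k_j)/\nu$, so that the right side of~\eqref{eq:limit} is $c_\Pi(\omega_1+\omega_2)/2$. With $\zeta$ a standard normal variable, let
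\begin{equation}\label{eq:vl}
v(s,y)=\max_{0\le\xi\le1}\{u(s,\xi)+y\xi\},\qquad \ell(s,y)=\E[(y+\vartheta\sqrt s\,\zeta)^+]-v(s,y).
\end{equation}
For a centered variable $V$, the function $\E[(y+V)^+]-y^+$ is nonnegative and its integral over $y\in\R$ is $\E[V^2]/2$. By Lemma~\ref{lem:cell}(i), $v(s,y)=\int_0^1(y+\partial_\xi u)^+d\xi$ and $\int_0^1\partial_\xi u\,d\xi=0$. Hence
\begin{equation}\label{eq:int}
\int_\R\ell(s,y)\,dy=\frac{\vartheta^2s}2-\int_\R\big(v(s,y)-y^+\big)dy=\frac{c(s)}2 .
\end{equation}

Fix $h_0>0$. For large $L$ we use the notation
\[
h=\frac{h_0}{L^2},\qquad t=T-h,\qquad s_j=\frac{h_0}{\Delta_j^2},\qquad Y=\eta\hZ_t,\qquad y_j=\frac L{\Delta_j}\ln\frac{c_j}Y\quad\text{if }c_j>0 .
\]
Let $f_t$ be the Gaussian density of $\ln(\eta\hZ_t)$, so that $f_T(\ln c_j)=\varphi(k_j)/\nu$. Then
\begin{gather}
y_j\ \text{ has density }\ y\mapsto\frac{\Delta_j}L\,f_t\Big(\ln c_j-\frac{\Delta_jy}L\Big),\label{eq:dens}\\
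c_j-Y=c_j\big(\Delta_jy_j/L+O(L^{-2})\big)\quad\text{when $y_j$ stays in a bounded set}.\label{eq:taylor}
\end{gather}
All $O(\cdot)$ terms below are deterministic bounds.

\begin{lemma}\label{lem:step}
Let $X_t=e_j+\Delta_j\xi$, with $\xi\in[0,1]$ measurable for $\cF_t$. Consider the strategies on $[t,T]$ with values in $LG$ that keep the wealth in layer $j$. There is a constant $C$, depending only on $h_0,G,\theta,B$, such that all of them satisfy
\[
\E_t[X_T-X_t]\le\Delta_j^2\,u(s_j,\xi)/L+CL^{-2},
\]
and one of them satisfies $\E_t[X_T-X_t]\ge\Delta_j^2\,u(s_j,\xi)/L-CL^{-2}\1_{\{0<\xi<1\}}$.
\end{lemma}

\begin{proof}
We have $\E_t[X_T-X_t]=\E_t[\int_t^T\theta\cdot p_s\,ds]$. The integral is $O(Lh)=O(1/L)$, and $\E_t|Z_T/Z_t-1|=O(1/L)$. So replacing $\P$ by $\Q$ in the last expectation changes it by $O(L^{-2})$.

Under $\Q$, $\widetilde W_s=W_s+\theta s$ is a Brownian motion that generates $\F$, and $dX=p\cdot d\widetilde W$. Put
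\[
\overline W_\tau=\frac L{\Delta_j}\big(\widetilde W_{t+\tau\Delta_j^2/L^2}-\widetilde W_t\big),\qquad q_\tau=\frac1L\,p_{t+\tau\Delta_j^2/L^2},\qquad 0\le\tau\le s_j.
\]
Given $\cF_t$, the strategies considered correspond exactly to the controls in~\eqref{eq:cell}, and $\int_t^T\theta\cdot p_s\,ds=(\Delta_j^2/L)\int_0^{s_j}\theta\cdot q_\tau\,d\tau$. This gives the upper bound. For the lower bound, use Lemma~\ref{lem:cell}(ii) with $\varepsilon=1/L$, and do not trade if $\xi\in\{0,1\}$.
\end{proof}

In the next two lemmas, $(\lambda_L,\eta_L,a_L)$ converges to a point of $(0,\infty)^2\times(0,B)$. In the statements, $\omega_j$ and $s_j$ are evaluated at this point. In the proofs, the index $L$ is dropped from the parameters.

\begin{lemma}\label{lem:lower}
For all $h_0,R>0$,
\[
\liminf_{L\to\infty}L^2\Gap_L(\lambda_L,\eta_L,a_L)\ge\sum_j\omega_j\int_{-R}^R\ell(s_j,y)\,dy.
\]
\end{lemma}

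\begin{proof}
Let $X$ be any competitor in $\Gap_L$, and let $\Lambda=\E_t[\tU(\eta\hZ_T)-U(X_T)]+YX_t$. By (S),
\begin{equation}\label{eq:Lambda}
\Lambda\ge0,\qquad \E[\Lambda]\le\E[\tU(\eta\hZ_T)]-\E[U(X_T)]+\eta X_0 .
\end{equation}

\emph{Step 1: little is gained by crossing the kink.} Let $\bar y=(c_1+c_2^+)/2$. It is positive and stays away from $c_1$ and $c_2$. By~\eqref{eq:conj},
\[
\tU(y)=U(a)-ay+a(y-c_1)^++(B-a)(c_2-y)^+\le U(a)-ay+C(y-\bar y)^2 .
\]
For a stopping time $\rho\in[t,T]$, apply $U(X_T)\le\tU(y)+yX_T$ with $y=\bar y\hZ_T/\hZ_\rho$. By (S) and $\E_\rho[(\hZ_T/\hZ_\rho-1)^2]=O(h)$,
\begin{equation}\label{eq:kink}
\E_\rho[U(X_T)]\le U(a)+\bar y(X_\rho-a)+O(L^{-2}).
\end{equation}

\emph{Step 2: the estimate near a threshold.} Fix $j$ such that the limit of $c_j$ is positive, and work on the event $\{|y_j|\le R\}$. We claim that
\begin{equation}\label{eq:primal}
\E_t[U(X_T)]-YX_t\le U(e_j)-Ye_j+\frac{c_j\Delta_j^2}L\,v(s_j,y_j)+O(L^{-2}).
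\end{equation}
By~\eqref{eq:taylor}, every point $z=e_j+\Delta_j\xi$ of the layer satisfies
\begin{equation}\label{eq:layer}
U(z)-Yz=U(e_j)-Ye_j+\frac{c_j\Delta_j^2}L\,y_j\xi+O(L^{-2}).
\end{equation}
Suppose first that $X_t=e_j+\Delta_j\xi$ lies in the layer. Let $\rho\ge t$ be the first time $X$ is at an endpoint of the layer, or $T$ if there is none. Then $\E_\rho[U(X_T)]\le U(X_\rho)+O(L^{-2})$, by~\eqref{eq:kink} at the endpoint $a$ and by absorption at $0$ and $B$. Lemma~\ref{lem:step}, applied to the strategy stopped at $\rho$, gives
\[
\E_t[U(X_\rho)]\le U(X_t)+c_j\Delta_j^2\,u(s_j,\xi)/L+O(L^{-2}).
\]
With~\eqref{eq:layer}, this proves~\eqref{eq:primal}.

Suppose now that $X_t$ lies outside the layer. For large $L$ we have $Y>\bar y$ and $X_t>a$ if $j=1$, and $Y<\bar y$ and $X_t<a$ if $j=2$. So~\eqref{eq:kink} with $\rho=t$ bounds the left side of~\eqref{eq:primal} by $U(a)-Ya+O(L^{-2})$. Since $u\ge0$, \eqref{eq:layer} at $z=a$ again gives~\eqref{eq:primal}.

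\emph{Step 3: integration.} We have $\tU(y)\ge U(e_j)-ye_j+\Delta_j(c_j-y)^+$. Moreover
\[
\eta\hZ_T=c_j\exp\Big(-\frac{\Delta_j}L\big(y_j+\vartheta\sqrt{s_j}\,\zeta\big)-\frac{\vartheta^2h}2\Big),
\]
with $\zeta$ standard normal and independent of $\cF_t$. Expanding the exponential and subtracting~\eqref{eq:primal}, we get
\[
\Lambda\ge\frac{c_j\Delta_j^2}L\,\ell(s_j,y_j)-O(L^{-2})\qquad\text{on }\{|y_j|\le R\}.
\]
For large $L$ these events are disjoint for $j=1,2$, and $\Lambda\ge0$ elsewhere. The bounds do not depend on $X$. The lemma follows from~\eqref{eq:Lambda}, \eqref{eq:dens} and the continuity of $\ell$ in $s$, which comes from Lemma~\ref{lem:cell}(iii).
\end{proof}

\begin{lemma}\label{lem:upper}
If $a_L$ does not depend on $L$ and $s_1,s_2>s_0$, then
\[
\limsup_{L\to\infty}L^2\Gap_L(\lambda_L,\eta_L,a_L)\le\frac12\sum_j\omega_j\,c(s_j).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: a profile for each jump.} By Lemma~\ref{lem:cell}(iv), the maximizer $\chi_j(y)$ in $v(s_j,y)$ is nondecreasing and $\gamma$-Lipschitz in $y$. Fix $R>0$ and put $R'=R+1/\gamma$. Let $\psi_j=\chi_j$ on $[-R,R]$, and continue it with slope $\gamma$ until it reaches $0$ on the left and $1$ on the right. Thus $\psi_j=0$ on $(-\infty,-R']$ and $\psi_j=1$ on $[R',\infty)$. The function
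\[
m_j(y)=u(s_j,\psi_j(y))+y\psi_j(y)-y^+
\]
vanishes outside $[-R',R']$ and equals $v(s_j,y)-y^+$ on $[-R,R]$. It is nonnegative everywhere. Indeed, for $y>R$ the point $\psi_j(y)$ lies between $\chi_j(y)$ and $1$, so the concave function $u(s_j,\xi)+y\xi$ is at least its value $y$ at $\xi=1$. The case $y<-R$ is symmetric.

\emph{Step 2: the strategy.} Put $\xi_j=\psi_j(y_j)$ if $c_j>0$. If $c_2\le0$, put $\xi_2=0$ and omit $j=2$ from the sums below. For large $L$, $y_2\ge-R'$ implies $y_1>R'$. The target $X_t=\sum_j\Delta_j\xi_j$ is therefore a nondecreasing $\gamma L$-Lipschitz function of $\hth\cdot W_t$. By (R) and the definition of $\gamma$, it is replicated on $[0,t]$ with $p\in LG$, and $\eta X_0=\E[YX_t]$.

At most one $\xi_j$ lies in $(0,1)$, and in that case $X_t=e_j+\Delta_j\xi_j$. On $[t,T]$, use the second strategy of Lemma~\ref{lem:step} in this layer. If there is no such $j$, do not trade. Then
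\[
\E_t[U(X_T)]\ge U(0)+\sum_jc_j\Big(\Delta_j\xi_j+\frac{\Delta_j^2}L\,u(s_j,\xi_j)-\frac C{L^2}\1_{\{|y_j|\le R'\}}\Big).
\]

\emph{Step 3: its loss.} By~\eqref{eq:dens}, $\P(|y_j|\le R')=O(1/L)$. With~\eqref{eq:conj}, we obtain
\[
\Gap_L\le\sum_j\Delta_j\,\E\Big[(c_j-\eta\hZ_T)^+-(c_j-Y)\xi_j-\frac{c_j\Delta_j}L\,u(s_j,\xi_j)\Big]+O(L^{-3}).
\]
Add and subtract $(c_j-Y)^+$. Differentiating the Black--Scholes put formula in the maturity gives
\[
\E[(c_j-\eta\hZ_T)^+]-\E[(c_j-Y)^+]=\frac{\vartheta^2c_j}2\int_t^Tf_\tau(\ln c_j)\,d\tau .
\]
The remaining term $(c_j-Y)^+-(c_j-Y)\xi_j-c_j\Delta_ju(s_j,\xi_j)/L$ vanishes for $|y_j|>R'$. For $|y_j|\le R'$ it equals $-c_j\Delta_jm_j(y_j)/L+O(L^{-2})$, by~\eqref{eq:taylor}. The density $f_T$ is bounded and Lipschitz, and $f_\tau\to f_T$ uniformly as $\tau\to T$. So~\eqref{eq:dens} gives
\[
L^2\Gap_L\le\sum_jc_j\Delta_j^3f_T(\ln c_j)\Big(\frac{\vartheta^2s_j}2-\int_\R m_j(y)\,dy\Big)+o(1).
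\]
The coefficient $c_j\Delta_j^3f_T(\ln c_j)$ tends to $\omega_j$, also when $c_2\to0$. Finally $\int_\R m_j\ge\int_{-R}^R(v(s_j,y)-y^+)dy$. Let $L\to\infty$, then $R\to\infty$, and use~\eqref{eq:int}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:limits}]
\emph{The constant.} Apply Lemmas~\ref{lem:lower} and~\ref{lem:upper}, each with its own $h_0$, to the fixed parameters $(2,1,B/2)$. Here $\omega_1>0$, $\omega_2=0$ and $s_1=s_2$. We get
\begin{equation}\label{eq:compare}
2\int_{-R}^R\ell(s,y)\,dy\le c(s')\qquad\text{for all }s,R>0\text{ and }s'>s_0 .
\end{equation}
Letting $R\to\infty$ gives $c(s)\le c(s')$, so $c$ is constant on $(s_0,\infty)$. For small $s$,
\[
\ell(s,0)\ge\vartheta\sqrt{s/(2\pi)}-s\max_{q\in G}\theta\cdot q>0 .
\]
As $\ell(s,\cdot)$ is continuous, \eqref{eq:compare} with a small $R$ shows that $c_\Pi>0$.

\emph{Convergence of the values.} We show that $J_L\to J$ at every $(x',K')\in(0,B)\times(0,\infty)$. Let $p$ be optimal at this point, with wealth $X$, and let $\epsilon\in(0,1)$. Use the strategy $(1-\epsilon)p\1_{\{p\in LG\}}$, stopped when its wealth reaches $0$ or $B$. Without the stopping, the wealth converges uniformly in probability to $\epsilon x'+(1-\epsilon)X$, which stays in a compact subset of $(0,B)$. So the stopped terminal wealth converges in $L^1$ to $\epsilon x'+(1-\epsilon)X_T$, whose DCVaR is at most $(1-\epsilon)K'<K'$. The strategy is thus feasible for large $L$, and we let $\epsilon\to0$.

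\emph{Convergence of the parameters.} Let $(\eta_L,\lambda_L)$ be a supergradient of the concave function $J_L$ at $(x,K)$. Its components lie between left and right difference quotients of $J_L$. Since $J_L\to J$ and $J$ is differentiable at $(x,K)$, we get $(\eta_L,\lambda_L)\to(\eta,\lambda)$. Let $(a_L,p^L)$ be an optimal pair for $J_L(K)$, with wealth $X^L$. Every weak limit point of these pairs is optimal for $J(K)$. By Theorem~\ref{th:main}(i), $a_L\to a^*$.

\emph{Conclusion.} We claim that, for large $L$,
\begin{equation}\label{eq:sandwich}
\Gap_L(\lambda,\eta,a_L)\le J(K)-J_L(K)\le\Gap_L(\lambda_L,\eta_L,a^*).
\end{equation}
For the first inequality, combine~\eqref{eq:dual} at $a=a_L$ with $J_L(K)\le\E[U_{\lambda,a_L}(X^L_T)]+\lambda K$. For the second, the supergradient inequality gives, as in~\eqref{eq:super},
\[
J_L(K)\ge\eta_Lx+\lambda_LK+\sup\big\{\E[U_{\lambda_L,a^*}(X_T)]-\eta_LX_0\big\},
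\]
where the supremum is the one in $\Gap_L$. Since $D(a^*,M^*)=K$ and $\E[\hZ_TM^*]=x$, we also have
\[
J(K)\le\eta_Lx+\lambda_LK+\E[\tU_{\lambda_L,a^*}(\eta_L\hZ_T)].
\]
This proves~\eqref{eq:sandwich}. Take $h_0>B^2s_0$. Lemma~\ref{lem:lower} with $R\to\infty$, identity~\eqref{eq:int} and Lemma~\ref{lem:upper} now give~\eqref{eq:limit}.
\end{proof}

\section{Auxiliary Lemmas}

The first lemma bounds admissible strategies in the general market. The second collects the properties of problem~\eqref{eq:cell}.

\begin{lemma}\label{lem:apriori}
Let $p\in\cA$, let $\rho\le T$ be a stopping time, and let $k=\E_\rho[\int_\rho^T|\theta_s|^2ds]\le(T-\rho)\E_\rho[\Theta]$. Then
\[
\E_\rho\Big[\int_\rho^T|p_s|^2ds\Big]\le2B^2(1+2k),\qquad \E_\rho[X_T-X_\rho]\le2B\sqrt k .
\]
The set $\cA$ is convex and weakly compact in $\mathbb H^2$, and $p\mapsto X_T\in L^1$ is continuous.
\end{lemma}

\begin{proof}
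The drift of $X^2$ is $|p|^2+2X\,p\cdot\theta\ge\frac12|p|^2-2B^2|\theta|^2$, and $0\le X^2\le B^2$. Localization gives the first bound. If $k\le\frac12$, the second follows from $\E_\rho[X_T-X_\rho]=\E_\rho[\int_\rho^Tp_s\cdot\theta_s\,ds]$ and the Cauchy--Schwarz inequality. If $k>\frac12$, it follows from $X_T-X_\rho\le B$.

Since $\theta\in\mathbb H^2$, we have $\E[\sup_t|X_t-X'_t|]\le C\|p-p'\|_{\mathbb H^2}$. So the convex bounded set $\cA$ is closed, hence weakly compact.
\end{proof}

\begin{lemma}\label{lem:cell}
The function $u$ has the following properties.
\begin{itemize}
\item[(i)] $u(s,\cdot)$ is concave and $0\le u(s,\xi)\le\vartheta\sqrt{s\,\xi(1-\xi)}$. In particular it is continuous on $[0,1]$ and vanishes at both ends.
\item[(ii)] For each $\varepsilon>0$, there are $\varepsilon$-optimal controls that depend measurably on $\xi$.
\item[(iii)] $u(s,\xi)\le u(ks,\xi)\le k\,u(s,\xi)$ for $k\ge1$.
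\item[(iv)] For $s>s_0$, the function $F(\xi)=u(s,\xi)+\xi^2/(2\gamma)$ is concave. Hence the maximizer of $u(s,\xi)+y\xi$ is unique, nondecreasing in $y$ and $\gamma$-Lipschitz.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The constraints are convex and the gain is linear. By~\eqref{eq:proj}, $\theta\cdot q\le\vartheta|q|$. Also $\E\int_0^s|q_t|^2dt=\operatorname{Var}(\xi_s)\le\xi(1-\xi)$.

(ii) Take optimal controls at the points of a fine grid, and use convex combinations between neighboring points. The gain is the linear interpolation of $u(s,\cdot)$.

(iii) The first inequality holds because $0\in G$. For the second, let $q$ be a control on $[0,ks]$. Use the control $q_{kt}$ with the Brownian motion $k^{-1/2}\overline W_{kt}$. The state becomes $\xi+k^{-1/2}(\xi_{kt}-\xi)\in[0,1]$, and the gain is divided by $k$.

(iv) Suppose that $F$ is not concave. On some subinterval, $F$ minus its chord then attains its minimum at an interior point $\xi$. Start at $\xi$ with the control $\gamma\hth$, and let $\rho$ be the exit time from the subinterval. The state is a martingale, so $\E[F(\xi_{\tau\wedge\rho})]\ge F(\xi)$ for all $\tau>0$.

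Now stop this control at $\tau\wedge\rho$ and, from time $\tau$, continue as in (ii). By (iii) and (i),
\[
\gamma\vartheta^2\,\E[\tau\wedge\rho]+\E[u(s,\xi_{\tau\wedge\rho})]\le u(s+\tau,\xi)\le u(s,\xi)+\frac{\tau\vartheta}{2\sqrt s}.
\]
Since $\E[\xi_{\tau\wedge\rho}^2]-\xi^2=\gamma^2\vartheta^2\,\E[\tau\wedge\rho]$, it follows that
\[
\E[F(\xi_{\tau\wedge\rho})]-F(\xi)\le\frac\vartheta2\Big(\frac\tau{\sqrt s}-\gamma\vartheta\,\E[\tau\wedge\rho]\Big).
\]
As $\tau\to0$ we have $\E[\tau\wedge\rho]/\tau\to1$, and $\gamma\vartheta>1/\sqrt s$. So the right side is negative for small $\tau$, a contradiction.

Finally, if $\xi$ and $\xi'$ are maximizers for $y$ and $y'$, the concavity of $F$ gives $(\xi-\xi')^2\le\gamma(y-y')(\xi-\xi')$. This proves the last assertion.
\end{proof}

\end{document}
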